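# Simulating shallow quantum circuits with entangled advice by random CNFs and small transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Arunachalam, Dutt, Krovi and Sengupta recently proposed $\land\circ\mathsf{QNC}^0[\log\log n]$, in which a quantum circuit of depth $O(\log\log n)$ feeds one classical $\mathsf{AND}$ gate, as a source of quantum advantage over transformers. We ask how much of the circuit's entanglement is visible to that gate. We prove the following.

1. **Simulating entangled advice.** For every depth-$d$ circuit with an arbitrary advice state, there is a random CNF of width $2^d$ whose rejection probability is within a factor $2^{O(d)}$ of the circuit's on every input. The CNF also reproduces the number of zeros in the output, up to $2^{O(d)}$ times the shot noise. Hence depth $\log\log n$ with quantum advice and inverse-polylogarithmic error stays inside $\mathsf{AC}^0$. This was known for exact computation.

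2. **Simulation by transformers.** Every function computed at depth $d$ without advice and with error $1/3$ has a two-layer decoder-only transformer of width $2^{O(d)}\operatorname{polylog}n$. With advice, randomized transformers achieve the same width when the error is at most $2^{-Cd}$ for a suitable constant $C$, or when $d$ is constant.

In particular, the functional separation claimed at depth $O(\log\log n)$ fails for transformers with positional embeddings. Such a separation needs logarithmic depth.

## 1 Introduction

The unconditional advantages known for $\mathsf{QNC}^0$, beginning with Bravyi, Gosset and König [BGK18], concern tasks with many output bits. This is forced, because one output of a depth-$d$ circuit of two-qubit gates sees only $2^d$ inputs. To compute a Boolean function of the whole input, the outputs must be combined classically [Slo24].

Arunachalam, Dutt, Krovi and Sengupta [ADKS26] combine them with a single $\mathsf{AND}$ gate. They claim that at depth $O(\log\log n)$ this model computes a function that needs transformers of polynomial width. They also prove that *exact* computation at depth $\log\log n+O(1)$ stays in $\mathsf{AC}^0$, even with quantum advice. They leave approximate computation open, and ask whether bounded error gives a separation from transformers at constant depth.

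The circuit for their candidate function is classical and reversible, so it does not show what entanglement contributes to the model. Once error is allowed, there is room for a contribution. Advice can correlate all the outputs in Bell-nonlocal ways, and the acceptance probability depends on correlations of every order. On the other hand, the final gate depends only on how many outputs are zero. This suggests the following question.

> *Can classical shared randomness reproduce the number of zeros that a shallow quantum circuit outputs, however entangled its advice is?*

### 1.1 Main results

We show that it can, up to a loss that depends only on the depth.

Fix a depth-$d$ circuit with advice. On input $x\in\{0,1\}^n$, let $N(x)$ be the random number of outputs equal to $0$. The $\mathsf{AND}$ gate rejects with probability $r(x)=\Pr[N(x)>0]$.

A *cone clause* forbids one assignment to the input bits in the light cone of one output. A *cone CNF* is a list of such clauses, so it has width at most $2^d$. We write $V(x)$ for the number of its clauses that $x$ violates.

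**Theorem 1.1.** *There is an absolute constant $C$ with the following property. For every depth-$d$ circuit with advice, there is a distribution over cone CNFs such that, for every input $x$:*

1. *$V(x)$ and $N(x)$ can be coupled so that*
$$\mathbb E\Big(\sqrt{2V(x)}-\sqrt{N(x)}\Big)^2\le C\,64^d\,r(x);$$
2. *$\tfrac14\,r(x)\le\Pr[V(x)>0]\le C\,64^d\,r(x)$.*

Neither bound depends on the number of inputs, outputs or advice qubits. Part 1 says that typically $|2V-N|=O(8^d\sqrt N+64^d)$, where $\sqrt N$ is the shot noise of a count of size $N$.

The second theorem treats decision problems.

**Theorem 1.2.** *Let $f$ be a partial or total Boolean function. Consider a depth-$d$ circuit on $\operatorname{poly}(n)$ wires followed by an $\mathsf{AND}$ gate.*

- *(a) If it has no advice and computes $f$ with error $1/3$, then a two-layer decoder-only transformer of width $2^{O(d)}\operatorname{polylog}n$ computes $f$ without error.*
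- *(b) Suppose it has advice, rejects $1$-inputs with probability at most $64^{-d}/(16C)$, and rejects $0$-inputs with probability at least $1/2$. Then a randomized two-layer transformer of that width computes $f$. If $d\le\log\log n+O(1)$, then also $f\in\mathsf{AC}^0$.*
- *(c) If it has advice, $d$ is constant, and it computes $f$ with error $1/3$, then both conclusions of (b) hold.*

Parts (a) and (c) answer the question of [ADKS26] about a randomized separation in the negative. Part (b) extends their $\mathsf{AC}^0$ simulation from error zero to error of order $1/\log^6n$.

### 1.2 Simulating entangled advice

#### 1.2.1 Prior works and context

The exact simulation [ADKS26, Theorem 3.11] inspects each output separately. With $M$ outputs, a union bound extends it only to error about $1/M$. Another simple simulation runs the circuit on a random input and forbids the local assignments on which an output was $0$. This loses a factor $2^{2^d}$, which equals $n$ at depth $\log\log n$. Theorem 1.1 removes one exponential.

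Several works give local models for coarse measurements.

- Navascués and Wunderlich [NW10] treat many independent copies of a bipartite state. Without independence, nonlocality can survive at the shot-noise scale [GD21].
- Terhal, Doherty and Schwab [TDS03] obtain a local model from an extension with one copy per measurement setting. Ramanathan et al. [RPK+11] use this principle for macroscopic correlations when there are at least as many particles as settings.
- Kempe et al. [KKM+11] use agreement with a third party to make a strategy classical, with a loss polynomial in the number of questions.
- Brandão and Harrow [BH13] obtain logarithmic dependence on dimension, with additive error on few-party marginals. That error is too large here, since each output may be zero with probability about $1/M$.

We borrow the idea of [TDS03] of measuring different settings on different copies. The difficulty is that the advice need not contain such copies.

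#### 1.2.2 Proof sketch

1. **Witnesses.** Set aside $L=O(2^d)$ sparse random groups of outputs, called witnesses. Keep about half of all outputs, on wires $K$ disjoint from theirs. For every $x$, each witness can estimate the square root of the number of zeros in $K$.

2. **Replication.** Discard one witness and take the canonical purification of what remains. This doubles the system. Every observable that the discarded witness could predict nearly agrees with its mirror image. After $L$ steps there are $2^L$ replicas of $K$, and only $L$ errors have accumulated.

3. **Measurement.** There are now more replicas than assignments to a light cone. Run the circuit on a random input in every replica but one. The results do not depend on $x$, yet for each $x$ they predict the count in the remaining replica.

4. **Clauses.** Given these results, include each clause with the conditional probability that its output is zero.

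Iterated canonical purifications appear in the study of reflected entropy [BC19]. The one-step estimate, Lemma 3.1, is an infinitesimal form of the Araki–Yamagami inequality [AY81].

### 1.3 Simulation by transformers

#### 1.3.1 Prior works and context

Chen, Peng and Wu [CPW24] show that, for each constant number of layers, an iterated index function requires decoder-only transformers of width $n^{\Omega(1)}$. That function has circuits of depth $O(\log n)$. So $d=o(\log n)$, the range in which Theorem 1.2(a) gives width $n^{o(1)}$, cannot be extended to all logarithmic depths.

The candidate of [ADKS26] repeats the iterated index input $t$ times, which lowers the circuit depth to $O(\log\log n)$. By Theorem 1.2(a), it then has transformers of polylogarithmic width. The conflict comes from the proof of their Theorem 3.10. It applies a communication lower bound stated for bandwidth at most $T$ (their Theorem 3.5) to a protocol of bandwidth $Tt$. The inequality displayed in that theorem remains true, because the input length is defined as a polynomial in $T$, but it is not a width lower bound for a fixed function.

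Acceptance probabilities of shallow circuits without advice have also been studied from the viewpoint of running time [BGM21, BGL24]. Our constraint is that a decoder can aggregate only a short summary of its input. In the reverse direction, Sun and Wang [SW26] exhibit CNFs that $\mathsf{QAC}^0$ cannot compute even with advice.

#### 1.3.2 Proof sketch

An input bit lies in at most $2^d$ light cones. One attention layer can therefore gather every light cone at its last position, using positional addressing as in [SHT23]. A second layer adds up arbitrary functions of the gathered bits. This evaluates cone CNFs, so Theorem 1.1 gives (b).

For (a), we treat the neighbourhoods of the few likely rejections exactly and apply a declumped Poisson approximation [AGG89] to the rest. For (c), we observe a random subset of the rejections and recover the acceptance probability by analytic continuation, in the spirit of lossy population recovery [MS13].

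### 1.4 Outlook and further directions

1. **Constant error with advice at growing depth.** We do not settle this case. Corollary 4.3 handles it when $0$-inputs typically produce at least $2^{C'd}$ zeros, for a suitable constant $C'$.
2. **The loss factor.** We have not optimized $64^d$, and we do not know whether the loss must grow with $d$.
3. **More post-processing.** Slote [Slo24] conjectures that $\mathsf{QNC}^0$ followed by an $\mathsf{AC}^0$ circuit cannot approximate parity. Does replication help beyond a single gate?

**Final remarks.** Our simulations are nonuniform, as they must be with arbitrary advice. Our transformers use arbitrary position-wise functions, as in [CPW24, ADKS26], and position-dependent embeddings. Communication lower bounds apply to such embeddings, so allowing them does not explain the conflict above. Our results do not bear on the theorem of [ADKS26] about diffusion models.

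## 2 Preliminaries and Background

Logarithms are base $2$, and $\mathbf 1[P]$ is the indicator of $P$. For a state $\sigma$, write $\|X\|_\sigma=(\operatorname{tr}\sigma X^\dagger X)^{1/2}$. This is a seminorm. A bar over an operator denotes complex conjugation in the computational basis.

### 2.1 Circuits

A depth-$d$ circuit is a unitary $U$ consisting of $d$ layers of disjoint one- and two-qubit gates, with no geometric restriction. Wires $1,\dots,n$ carry the input. The other wires carry an arbitrary *advice* state that is independent of the input. Without advice, they all start in $|0\rangle$.

At the end, $M$ distinct wires are measured. We call them *tests*, and a test *rejects* if it reads $0$. Let $\rho$ be the initial state on input $0^n$, let $X^x$ flip the input wires on which $x$ is $1$, and put
$$Q_j(x)=X^xU^\dagger\,|0\rangle\langle0|_j\,UX^x,\qquad w=2^d,\qquad\Delta=w^2 .$$
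We use three standard facts.

- **(F1)** For fixed $x$, the projectors $Q_j(x)$ commute. Measuring them on $\rho$ gives the law of the set of rejecting tests.
- **(F2)** $Q_j(x)$ acts only on the light cone $C_j$ of test $j$. It depends on $x$ only through $x|_{I_j}$, where $I_j=C_j\cap[n]$.
- **(F3)** Each cone has at most $w$ wires, and each wire lies in at most $w$ cones.

Two tests are *neighbours* if their cones meet. The set $\Gamma(j)$ consisting of $j$ and its neighbours has size at most $\Delta$. Distances between tests refer to this graph.

The cone clause $(j,a)$, for $a\in\{0,1\}^{I_j}$, is the constraint $x|_{I_j}\ne a$. If $I_j$ is empty, it is always violated.

### 2.2 Transformer models

We use the decoder-only model of [CPW24]. Each token is embedded as a vector that may depend on its position. In each layer, each head applies linear query, key and value maps. At position $i$ it returns the softmax-weighted average of the values at positions $u\le i$. An arbitrary function is then applied to the concatenated head outputs. The answer is read at the last position.

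The *width* is the product of the number of heads, the dimension of a head, and the number of bits of precision. A *randomized transformer* is a distribution over transformers that is correct with probability at least $2/3$ on every valid input.

We take tokens to be bits. Tokens of $O(\log n)$ bits change our bounds by polylogarithmic factors. For the strict mask $u<i$ written in [ADKS26], shift the construction of Lemma 4.1 one position to the right and append two blank tokens.

### 2.3 An estimate for square roots

**Lemma 2.1.** *Let $Y\ge0$ have mean $\mu$ and variance at most $v\mu$. Then*
$$\mathbb E(\sqrt Y-\sqrt\mu)^2\le\min\{v,2\mu\}.\tag{1}$$
*If $v=1$, then for every number $b\ge0$,*
$$\mathbb E(\sqrt Y-\sqrt b)^2\le2\cdot\mathbf 1[b>0]+6(\sqrt\mu-\sqrt b)^2.\tag{2}$$

*Proof.* If $\mu=0$, then $Y=0$. Otherwise $(\sqrt Y-\sqrt\mu)^2$ is at most both $(Y-\mu)^2/\mu$ and $Y+\mu$. This gives (1).

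Considering $b=0$ and $b>0$ separately shows that $\min\{1,2\mu\}\le\mathbf 1[b>0]+2(\sqrt\mu-\sqrt b)^2$. Now (2) follows from (1) and $(s+t)^2\le2s^2+2t^2$. ∎

## 3 Simulating entangled advice: quantum circuits versus random CNFs

### 3.1 Important lemmas

#### 3.1.1 Replicating a system

The *canonical purification* of a state $\sigma$ is
$$|\sqrt\sigma\rangle=(\sqrt\sigma\otimes I)\sum_z|z\rangle|z\rangle,$$
where $z$ ranges over the computational basis. Its two marginals are $\sigma$ and $\bar\sigma$. For Hermitian $A$,
$$\big\|(A\otimes I-I\otimes\bar A)|\sqrt\sigma\rangle\big\|=\big\|A\sqrt\sigma-\sqrt\sigma A\big\|_F.\tag{3}$$
The right side is small whenever an outside system can predict $A$.

**Lemma 3.1.** *Let $\tau$ be a state on $SE$ with marginal $\sigma$ on $S$. For Hermitian $A$ on $S$ and $B$ on $E$,*
$$\|A\sqrt\sigma-\sqrt\sigma A\|_F\le\sqrt2\,\|A-B\|_\tau .$$

*Proof.* After enlarging $E$, we may assume that $\tau$ is a pure state $|\psi\rangle=\sum_as_a|a\rangle|a\rangle$. Here $s_a\ge0$, and the first factors form an eigenbasis of $\sigma$. The coefficient of $|a\rangle|b\rangle$ in $(A-B)|\psi\rangle$ is
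$$c_{ab}=A_{ab}s_b-B_{ba}s_a .$$
Since $A$ and $B$ are Hermitian,
$$s_b\,c_{ab}-s_a\,\overline{c_{ba}}=A_{ab}(s_b^2-s_a^2).$$
Dividing by $s_a+s_b$ gives $|A_{ab}|\,|s_a-s_b|\le\max\{|c_{ab}|,|c_{ba}|\}$. This also holds when $s_a=s_b=0$. Squaring and summing over $a,b$ proves the lemma. ∎

For $u\in\{0,1\}^L$, let $K_u$ be a copy of a system $K$. Write $K_{\mathbf0}$ for the copy indexed by the zero string. For an operator $A$ on $K$, let $A^{(u)}$ act on $K_u$ as $A$ if $u$ has even weight, and as $\bar A$ otherwise.

**Lemma 3.2 (Replication).** *For every state $\rho$ on $KE_1\cdots E_L$, there is a state $\Omega$ on $\bigotimes_{u\in\{0,1\}^L}K_u$ with marginal $\rho_K$ on $K_{\mathbf0}$ and the following property. For all Hermitian $A$ on $K$, all Hermitian $B_i$ on $E_i$, and all $u$,*
$$\|A^{(\mathbf0)}-A^{(u)}\|_\Omega\le\sqrt2\sum_{i:\,u_i=1}\|A-B_i\|_\rho .\tag{4}$$

The state $\Omega$ is chosen before the observables. This is what will let one distribution over CNFs serve all inputs.

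*Proof.* We construct states $\Omega_t$ on $(K_u)_{u\in\{0,1\}^t}$ and $E_{t+1},\dots,E_L$, with two invariants:

- the marginal on $K_{\mathbf0}E_{t+1}\cdots E_L$ agrees with that of $\rho$;
- inequality (4) holds for $u\in\{0,1\}^t$.

Start with $\Omega_0=\rho$. Given $\Omega_t$, trace out $E_{t+1}$ to obtain $\sigma$, and form $|\sqrt\sigma\rangle$. Rename each old register $K_u$ as $K_{u0}$ and call its mirror image $K_{u1}$. Discard the mirror images of $E_{t+2},\dots,E_L$. The result is $\Omega_{t+1}$.

The old registers are still in the state $\sigma$. This preserves the first invariant, and it preserves (4) for strings $u0$.

For strings $u1$, equation (3), Lemma 3.1 and the first invariant give
$$\|A^{(0^t0)}-A^{(0^t1)}\|_{\Omega_{t+1}}\le\sqrt2\,\|A-B_{t+1}\|_\rho .$$
On the mirror side, both the state and the operators are conjugated. Hence
$$\|A^{(0^t1)}-A^{(u1)}\|_{\Omega_{t+1}}=\|A^{(0^t)}-A^{(u)}\|_{\Omega_t}.$$
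The triangle inequality proves (4) for $u1$. Take $\Omega=\Omega_L$. ∎

#### 3.1.2 Choosing the witnesses

Set
$$L=2w+1,\qquad\pi_0=\tfrac12,\qquad\pi_1=\dots=\pi_L=\frac1{4\Delta L},\qquad v=4\Delta(L+\Delta).$$

**Lemma 3.3.** *There is a random tuple $J=(J_0,\dots,J_L)$ of disjoint sets of tests such that:*

1. *tests in different sets have disjoint cones;*
2. *each test belongs to $J_i$ with probability exactly $\pi_i$;*
3. *for every set $Z$ of tests and every $i$, we have $\operatorname{Var}(|Z\cap J_i|/\pi_i)\le v|Z|$.*

*Proof.* Independently for each test, assign a mark from $[L]$ or no mark, where each mark has probability $1/(2\Delta L)$. Call $j$ eligible for $J_0$ if no test in $\Gamma(j)$ is marked. For $i\ge1$, call $j$ eligible for $J_i$ if it has mark $i$ and no other test in $\Gamma(j)$ is marked.

A test is eligible for at most one set. If it is eligible for $J_i$ with $i\geq1$, then none of its neighbours is eligible for any set. This gives part 1.

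A test is marked with probability $1/(2\Delta)$. By a union bound, it is eligible for $J_i$ with probability at least $\pi_i$. Admit each eligible test using a private coin, with the bias that makes part 2 hold.

The memberships of $j$ and $j'$ are independent unless $\Gamma(j)$ meets $\Gamma(j')$. For each $j$ there are at most $\Delta^2$ such $j'$. Two distinct tests both lie in $J_i$ with probability at most $4\pi_i^2$: for $i\ge1$ both need mark $i$, and for $i=0$ the bound is $1$. Therefore
$$\operatorname{Var}|Z\cap J_i|\le|Z|(\pi_i+4\Delta^2\pi_i^2),$$
which gives part 3. ∎

### 3.2 Proof of Theorem 1.1

Put $\kappa=L^2v$ and $R=2^L-1$. Then $\kappa\le144w^6=144\cdot64^d$. Since $w$ is a power of two, we have $w^2\le2^w$, and so $R\ge4^w\ge\Delta2^w$.

#### 3.2.1 Step 1: Constructing the CNF

1. Draw $J$ from Lemma 3.3. Let $K$ be the union of the cones of $J_0$, and let $E_i$ be the union of the cones of $J_i$. These sets of wires are disjoint.
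2. Apply Lemma 3.2 to the marginal of $\rho$ on $KE_1\cdots E_L$, obtaining $\Omega$.
3. For each of the $R$ strings $u\ne\mathbf0$, draw an independent uniform $y_u\in\{0,1\}^n$. On $K_u$, measure the commuting projectors $Q_j(y_u)^{(u)}$ for $j\in J_0$.
4. Let $\lambda$ record $J$, the strings $y_u$ and all the outcomes. Let $\rho_\lambda$ be the conditional state of $K_{\mathbf0}$.
5. For each $j\in J_0$ and $a\in\{0,1\}^{I_j}$, independently include the clause $(j,a)$ with probability $\operatorname{tr}\rho_\lambda Q_j(a)$. This is well defined by (F2).

The construction does not use the input. From now on, fix $x$ and write $N=N(x)$, $V=V(x)$ and $r=r(x)$.

#### 3.2.2 Step 2: The replicas have similar counts

Run the original circuit on $x$, independently of $J$. Let $Z$ be the set of rejecting tests, and put $N_i=|Z\cap J_i|$. Conditional on $Z$, the variable $N_i/\pi_i$ has mean $N$ and variance at most $vN$. By (1),
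$$\mathbb E\big(\sqrt{N_i/\pi_i}-\sqrt N\big)^2\le vr\qquad(0\le i\le L).\tag{5}$$
If $Z$ is nonempty, its first element lies in $J_0$ with probability $1/2$. Thus
$$r/2\le\Pr[N_0>0]\le r.\tag{6}$$

Define observables on $K$ and on $E_i$ by
$$A=\Big(\sum_{j\in J_0}Q_j(x)\Big)^{1/2},\qquad B_i=\Big(\frac{\pi_0}{\pi_i}\sum_{j\in J_i}Q_j(x)\Big)^{1/2}.$$
By (F1) and (5),
$$\mathbb E_J\|A-B_i\|_\rho^2=\pi_0\,\mathbb E\big(\sqrt{N_0/\pi_0}-\sqrt{N_i/\pi_i}\big)^2\le2vr.$$

Consider an *ideal experiment* in which $Q_j(x)^{(u)}$ is measured on $\Omega$ for every $j\in J_0$ and every $u$. Let $Z_u$ be the set of tests that reject on $K_u$. The pair $(J,|Z_{\mathbf0}|)$ has the same law as $(J,N_0)$, so we also write $N_0$ for $|Z_{\mathbf0}|$.

In this experiment $A^{(u)}$ takes the value $\sqrt{|Z_u|}$. Inequality (4) and Cauchy–Schwarz give
$$\mathbb E\big(\sqrt{|Z_u|}-\sqrt{N_0}\big)^2\le2L\sum_{i=1}^L\mathbb E_J\|A-B_i\|_\rho^2\le4\kappa r.$$
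Let $N_{\rm av}=R^{-1}\sum_{u\ne\mathbf0}|Z_u|$. By the reverse triangle inequality in $\mathbb R^R$,
$$\big(\sqrt{N_{\rm av}}-\sqrt{N_0}\big)^2\le\frac1R\sum_{u\ne\mathbf0}\big(\sqrt{|Z_u|}-\sqrt{N_0}\big)^2 .$$
Therefore
$$\mathbb E\big(\sqrt{N_{\rm av}}-\sqrt{N_0}\big)^2\le4\kappa r.\tag{7}$$

#### 3.2.3 Step 3: The classical record predicts the count

In the *real experiment*, we draw $\lambda$ as in Step 1 and then measure $Q_j(x)$ on $K_{\mathbf0}$ for $j\in J_0$. Again call the number of rejections $N_0$.

Say that $(j,u)$ is *matched* if $y_u$ agrees with $x$ on $I_j$. Define
$$\widehat N=\frac1R\sum_{u\ne\mathbf0}\sum_{j\in J_0}2^{|I_j|}\,\mathbf 1[(j,u)\text{ is matched and }j\text{ rejects on }K_u].$$
Since $x$ is fixed, $\widehat N$ is a function of $\lambda$.

By (F2), a matched pair is measured with the same projector in the real and ideal experiments. In each experiment all the measured projectors commute, so the unmatched ones do not affect the joint law of the others. Hence $(N_0,\widehat N)$ has the same law in both experiments. In the ideal experiment, the strings $y_u$ are drawn independently of the sets $Z_u$.

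Work in the ideal experiment, and condition on $J$ and all the $Z_u$. Then $\widehat N$ has mean $N_{\rm av}$. Two terms of the double sum are independent unless they have the same $u$ and equal or neighbouring tests. In that case their product has expectation at most $2^{|I_j\cap I_{j'}|}\le2^w$. The conditional variance of $\widehat N$ is therefore at most
$$\frac1{R^2}\sum_{u\ne\mathbf0}|Z_u|\,\Delta2^w\le N_{\rm av}.$$
Apply (2) with $b=N_0$, followed by (6) and (7):
$$\mathbb E\big(\sqrt{\widehat N}-\sqrt{N_0}\big)^2\le2r+24\kappa r\le26\kappa r.$$

Return to the real experiment. Conditional expectation minimizes mean squared error, so
$$\mathbb E\operatorname{Var}\big(\sqrt{N_0}\mid\lambda\big)\le26\kappa r.$$
Put $\mu_\lambda=\mathbb E[N_0\mid\lambda]$ and $m_\lambda=\mathbb E[\sqrt{N_0}\mid\lambda]$. Since $m_\lambda\le\sqrt{\mu_\lambda}$,
$$\mathbb E\big[(\sqrt{\mu_\lambda}-\sqrt{N_0})^2\mid\lambda\big]=2\mu_\lambda-2m_\lambda\sqrt{\mu_\lambda}\le2(\mu_\lambda-m_\lambda^2).$$
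The last expression is twice the conditional variance. Thus
$$\mathbb E\big(\sqrt{\mu_\lambda}-\sqrt{N_0}\big)^2\le52\kappa r.\tag{8}$$

#### 3.2.4 Step 4: Counting violated clauses

For each $j\in J_0$, the only possible clause that $x$ violates is $(j,x|_{I_j})$. Given $\lambda$, the variable $V$ is therefore a sum of independent Bernoulli variables. Its mean is $\mu_\lambda$ and its variance is at most $\mu_\lambda$.

Draw $V$ and $N_0$ independently given $\lambda$. By (2), (6) and (8),
$$\mathbb E\big(\sqrt V-\sqrt{N_0}\big)^2\le2r+312\kappa r\le314\kappa r.$$
The pair $(J,N_0)$ has the same law here as in the run of the original circuit. Adjoin $N$ by sampling it from its conditional law given that pair. Using (5) with $i=0$, we obtain
$$\mathbb E\big(\sqrt{2V}-\sqrt N\big)^2\le4\cdot314\,\kappa r+2vr\le1258\,\kappa r.$$
This proves part 1.

If $V>0$ and $N=0$, then $(\sqrt{2V}-\sqrt N)^2\ge2$. Hence $\Pr[V>0]\le r+629\kappa r$. In the other direction,
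$$\Pr[V>0\mid\lambda]\ge1-e^{-\mu_\lambda}\ge\tfrac12\min\{1,\mu_\lambda\}\ge\tfrac12\Pr[N_0>0\mid\lambda].$$
Averaging and using (6) gives $\Pr[V>0]\ge r/4$. The theorem follows with $C=2\cdot10^5$. ∎

## 4 Simulation by transformers

### 4.1 Sums of local functions

**Lemma 4.1.** *Let $S_1,\dots,S_M\subseteq[n]$ have size at most $k$, with each position in at most $k$ of the sets. Let $h_j:\{0,1\}^{S_j}\to\{0,\dots,2^b\}^s$. Then every Boolean function of $\sum_jh_j(x|_{S_j})$ is computed by a two-layer decoder-only transformer of width $\operatorname{poly}(k,s,b,\log n)$.*

*Proof.* Empty sets contribute constants, which we absorb into the final function. Assign each other set to its largest position. Position $i$ then needs at most $k^2$ input bits, all at positions at most $i$. Its embedding contains $x_i,1,i,i^2$ and the addresses of these bits.

The first layer has one head for each address and one more for the address $i$. Unused heads also take the address $i$. For an address $t$, use the query $(t,1)$. At position $u$, use the key $\beta(2u,-u^2)$ and the value $(x_u,u)$, where $\beta=\lceil2\ln(2n)\rceil$.

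The score is $\beta(t^2-(t-u)^2)$, so the total attention weight away from $t$ is at most $ne^{-\beta}$. The head therefore returns $(x_t,t)$ to within $n^2e^{-\beta}\le1/4$ in each coordinate. The position-wise function rounds these values and outputs the sum of the $h_j$ assigned to $i$.

The second layer uses zero scores, so the last position receives $\frac1n\sum_jh_j$. With $O(b+\log(nk))$ bits of precision, the final position-wise function recovers the sum exactly. ∎

### 4.2 Circuits without advice

Without advice, $\rho$ is a product state. Families of tests supported on disjoint sets of wires are then independent. Fix $x$, and let $q_j$ be the probability that test $j$ rejects.

**Lemma 4.2.** *Let $O$ be a set of tests with $q_j\le\theta$ for all $j\in O$. Let $b_j$ be the probability that $j$ rejects and no neighbour $i<j$ in $O$ rejects. Then*
$$\Big|\Pr[\text{no test in }O\text{ rejects}]-\exp\Big(-\sum_{j\in O}b_j\Big)\Big|\le2\Delta^2\theta\sum_{j\in O}q_j .$$

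*Proof.* Fix $j\in O$, and let $B$ be the event defining $b_j$. Let $F$ be the event that no earlier test in $O$ rejects. Let $F'\supseteq F$ be the same event with the tests within distance $2$ of $j$ ignored.

The events $B$ and $F'$ are independent, and $\Pr[F'\setminus F]\le\Delta^2\theta$. On $B\cap(F'\setminus F)$, both $j$ and a test of $O$ at distance exactly $2$ reject. These two tests are independent, so this event has probability at most $\Delta^2\theta q_j$. Now
$$\Pr[B\cap F]-b_j\Pr[F]=b_j\Pr[F'\setminus F]-\Pr[B\cap(F'\setminus F)],$$
and both terms on the right lie in $[0,\Delta^2\theta q_j]$.

Adding test $j$ lowers the probability of no rejection by $\Pr[B\cap F]$. It therefore multiplies that probability by $1-b_j$, up to an additive error of $\Delta^2\theta q_j$. Replacing $1-b_j$ by $e^{-b_j}$ costs at most $b_j^2\le\theta q_j$. All the factors are at most $1$, so the errors add. ∎

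*Proof of Theorem 1.2(a).* We estimate the acceptance probability $p=1-r(x)$. Set
$$\varepsilon=\tfrac1{20},\qquad\mu=\sum_jq_j,\qquad\mu_0=\Delta\ln(1/\varepsilon),\qquad\theta=\frac{\varepsilon}{2\Delta^2(\mu_0+1)}.$$

**Large mean.** The neighbour graph is $\Delta$-colourable. If $\mu>\mu_0$, then some colour class has total rejection probability above $\ln(1/\varepsilon)$. Its tests are independent, so $p\le\varepsilon$.

**Small mean.** Suppose $\mu\le\mu_0+1$. Call $j$ *heavy* if $q_j>\theta$. There are at most $s=\lceil(\mu_0+1)/\theta\rceil=2^{O(d)}$ heavy tests.

For $1\le t\le20$, partition the tests into $\mathrm{In}_t$, $D_t$ and $\mathrm{Out}_t$, according to whether their distance from the heavy tests is less than, equal to, or greater than $t$. The distance may be infinite. Let $p_t$ be the probability of no rejection outside $D_t$.

The difference $p_t-p$ is the probability that the rejection set is a nonempty subset of $D_t$. These twenty events are disjoint. Hence the average of the $p_t$ is within $\varepsilon$ of $p$.

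No test in $\mathrm{In}_t$ has a neighbour in $\mathrm{Out}_t$, so
$$p_t=\Pr[\text{no rejection in }\mathrm{In}_t]\cdot\Pr[\text{no rejection in }\mathrm{Out}_t].$$
By Lemma 4.2, the second factor is within $\varepsilon$ of $e^{-\Lambda_t}$, where $\Lambda_t$ is the sum of the $b_j$ for $O=\mathrm{Out}_t$.

**Implementation.** Let $S_j$ consist of the input wires in the cones of all tests within distance $21$ of $j$. These sets satisfy the hypothesis of Lemma 4.1 with $k=w\Delta^{21}$. The restriction $x|_{S_j}$ determines $q_j$ and the contribution of $j$ to every $\Lambda_t$. Round these quantities down to multiples of $\varepsilon/M$. Their sums then give $\mu$ and all the $\Lambda_t$ to within $\varepsilon$.

The first factor of $p_t$ is determined by the list of pairs $(j,x|_{S_j})$ with $j$ heavy. Encode such a pair as a positive integer $z_j$ of $O(k+\log M)$ bits, and set $z_j=0$ for the other tests. When at most $s$ of the $z_j$ are nonzero, Newton's identities recover them from the power sums $\sum_jz_j^a$ for $1\le a\le s$.

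Lemma 4.1 computes all these sums in width $2^{O(d)}\operatorname{polylog}n$. If the rounded value of $\mu$ exceeds $\mu_0$, the transformer outputs $0$. Otherwise $\mu\le\mu_0+1$, and the sums determine $p$ to within $3\varepsilon<1/6$. Comparing this estimate with $1/2$ gives $f(x)$. ∎

### 4.3 Circuits with advice

We use the following consequence of Ajtai and Ben-Or [AB84]. If a distribution over polynomial-size circuits of a fixed depth computes a partial function with error $1/3$, then the function is in nonuniform $\mathsf{AC}^0$. One samples $O(n)$ circuits and takes their approximate majority.

A cone CNF has at most $M2^w$ clauses, which is polynomial when $d\le\log\log n+O(1)$. Lemma 4.1 with $k=w$ counts the violated clauses of any constant number of cone CNFs. For parts (b) and (c), it therefore suffices to compute $f$ with error $1/3$ from the values of a constant number of random cone CNFs.

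#### 4.3.1 Small error, or a margin

*Proof of Theorem 1.2(b).* The random CNF of Theorem 1.1 rejects a $1$-input with probability at most $1/16$. It rejects a $0$-input with probability at least $1/8$. A constant number of independent samples distinguishes the two cases. ∎

Part 1 of Theorem 1.1 also covers threshold gates, at constant error.

**Corollary 4.3.** *Consider a depth-$d$ circuit with advice. Suppose that $\Pr[N(x)\le a]\ge2/3$ when $f(x)=1$, and that $\Pr[N(x)\ge b]\ge2/3$ when $f(x)=0$. If $\sqrt b-\sqrt a\ge7\sqrt C\,8^d$, then a randomized two-layer transformer of width $2^{O(d)}\operatorname{polylog}n$ computes $f$.*

*Proof.* By Markov's inequality, $|\sqrt{2V}-\sqrt N|<(\sqrt b-\sqrt a)/2$ except with probability $4/49<1/12$. Comparing $\sqrt{2V}$ with $(\sqrt a+\sqrt b)/2$ is therefore correct with probability at least $7/12$. Take the majority of a constant number of samples. ∎

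#### 4.3.2 Constant depth

*Proof of Theorem 1.2(c).* For $t\in[0,1]$, let $T\subseteq[n]$ contain each position independently with probability $t$. Define
$$g_x(t)=\Pr[\text{on input }x,\text{ no test }j\text{ with }I_j\subseteq T\text{ rejects}].$$
This is a polynomial in $t$, and $g_x(1)$ is the acceptance probability of the circuit.

**The values for $t\le1/2$ are classical.** Run the circuit on a uniform input $y$. Draw $T'\subseteq[n]$ at rate $2t$. For each rejecting test $j$ with $I_j\subseteq T'$, include the clause $(j,y|_{I_j})$.

For a given $x$, the set $T=\{i\in T':y_i=x_i\}$ has rate $t$. By (F2), the tests with $I_j\subseteq T$ use the same projectors on $x$ and on $y$. So this random CNF accepts $x$ with probability exactly $g_x(t)$.

**The polynomials are uniformly bounded.** Condition on the rejection set $Z$, and call the resulting polynomial $g_Z$. It is a sum of terms $t^{|T|}(1-t)^{|W|-|T|}$ over certain subsets $T$ of $W=\bigcup_{j\in Z}I_j$, where $|W|\le w|Z|$.

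For complex $z$, put $\alpha=|z|+|1-z|\ge1$ and $\tau=|z|/\alpha$. The set $Z$ contains at least $|Z|/\Delta$ tests with disjoint cones. Hence, for nonempty $Z$,
$$|g_Z(z)|\le\alpha^{|W|}g_Z(\tau)\le\big(\alpha^{w\Delta}(1-\tau^w)\big)^{|Z|/\Delta}.$$
For empty $Z$ we have $g_Z=1$.

The condition $\alpha^{w\Delta}(1-\tau^w)<1$ defines an open set containing $[1/4,1]$. So there is a connected open neighbourhood $\mathcal D$ of that interval, depending only on $d$, on which $|g_x|\le1$ for every circuit and every $x$.

**Finitely many values determine $f$.** Let $G_k=\{\frac14+\frac i{4k}:0\le i\le k\}$. We claim that some $k=k(d)$ has the following property: every holomorphic $h$ on $\mathcal D$ with $|h|\le2$ on $\mathcal D$ and $|h|\le1/k$ on $G_k$ satisfies $|h(1)|<1/3$.

Otherwise, choose a counterexample for each $k$. By Montel's theorem, a subsequence converges locally uniformly. Its limit vanishes on $[1/4,1/2]$ and is nonzero at $1$, which contradicts the identity theorem.

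If $f(x')=1$ and $f(x)=0$, then $g_{x'}(1)-g_x(1)\ge1/3$. By the claim, $g_x$ and $g_{x'}$ differ by more than $1/k$ somewhere on $G_k$.

Using $O_d(1)$ random CNFs, estimate $g_x$ on all of $G_k$ to within $1/(2k)$, with probability at least $2/3$. Accept if the estimates are all within $1/(2k)$ of $g_{x'}$ for some $1$-input $x'$. This rule is a fixed function of the values of the CNFs, and it is correct whenever the estimates are accurate. ∎
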